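# Computing Generative Survival Functions: Optimal Monte Carlo Rates for Black-Box Hölder Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The survival function of a generative model for censored data is computed by applying the Kaplan–Meier estimator to $m$ generated observations. Zhou et al. (2022) bound the error of this step by $\sqrt{\log m/m}$ at one covariate value. We determine how far any randomized, adaptive algorithm can improve on this when it treats the generator as a black box. The generator has uniform noise of dimension $q\ge3$ and Hölder smoothness $1\le\beta<q$. We assume a bounded event density, a margin condition on the rounded censoring output, and a positive probability of being at risk beyond the horizon. The lower bounds require the constants in these conditions to be sufficiently generous.

At one covariate value, the optimal error is $m^{-1/2-\beta/(2q)}\sqrt{\log m}$ for the curve and $m^{-1/2-\beta/q}$ for a single survival probability. Uniformly over $d>\beta$ covariates, the optimal error for all curves is $(\log m/m)^{\beta/(\beta+d)}$. We find the rates for every $d$, up to a factor $\log m$ in one borderline case. At a fixed horizon with $d<\beta+1$, censoring costs exactly one dimension. The lower bounds rest on a Whitney-type function that is almost flat on a set of fixed volume and still has a bounded density.

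## 1. Introduction

A generative model for censored data does not display its survival function. It produces pairs consisting of an observed time and a censoring indicator, and the survival function has to be computed from these pairs at each covariate value. In this paper we determine how accurately this can be done with a given number of evaluations of the generator.

The question comes from the generative conditional survival function estimator of Zhou et al. (2022). Their first step fits a Lipschitz map $G=(G_1,G_2)$ of a noise vector $\eta$ and a covariate $x$. Their second step draws $m$ independent noise vectors, rounds $G_2$ to a censoring indicator, and forms the estimator of Kaplan and Meier (1958). Their Lemma 3.1 shows that the second step has error $O(\sqrt{\log m/m})$ almost surely at a fixed $x$. In expectation the error is $O(m^{-1/2})$, by Bitouzé, Laurent and Massart (1999). Repeating the step on an $\varepsilon$-grid of $d$ covariates takes about $\varepsilon^{-d-2}$ evaluations to reach accuracy $\varepsilon$. Other generative survival models have since been proposed (Kim, Wang and Lu, 2025; Pathak et al., 2026). Unlike patients, however, noise vectors can be chosen, so the statistical rate $m^{-1/2}$ need not be the limit of the computation.

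Optimal Monte Carlo rates are well understood for smooth integrands. Bakhvalov (1959) obtained $m^{-1/2-\beta/q}$ for one integral. Heinrich and Sindambiwe (1999) considered a smooth function of $D$ variables, integrated over all but $p$ of them. They found the optimal exponent $\min\{\beta/p,\ 1/2+(2\beta-p)/(2D)\}$ in the supremum norm.

For probabilities the integrand is discontinuous. Stratification gives $m^{-1/2-1/(2q)}$ for one set with a regular boundary (He and Owen, 2016). Multilevel upper bounds are available for distribution functions (Giles, Nagapetyan and Ritter, 2015) and for failure probabilities (Elfverson, Hellman and Målqvist, 2016). Bernard et al. (2022) found the optimal deterministic rate $m^{-1/(q-1)}$ for one exceedance probability of a Lipschitz function. We know of no matching bounds for the Kaplan–Meier functional, which is nonlinear and depends on the relative order of events and censorings.

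We give such bounds for black-box generators with uniform noise, $q\ge3$ and $1\le\beta<q$, under Assumptions 1–3 below and with sufficiently generous constants. For example, let the generator be Lipschitz and $d\ge3$. Then the number of evaluations needed for all survival curves is of exact order $\varepsilon^{-d-1}\log(1/\varepsilon)$. For all survival probabilities at one horizon it is of exact order $\varepsilon^{-d}\log(1/\varepsilon)$. At $\beta=1$ our exponents equal those of Heinrich and Sindambiwe, despite the discontinuity and the nonlinearity. For $\beta>1$ and $p\ge1$ they are strictly smaller, so the theory for smooth integrands gives the wrong answer.

The algorithm combines the multilevel method of Heinrich and Sindambiwe (1999) and Giles (2008) with selective refinement in the spirit of Elfverson et al. (2016). It applies them to a record-value form of Efron's (1967) redistribution to the right. The lower bounds follow Bakhvalov's method of hidden bumps. The new difficulty is to place the bumps on nearly flat parts of the generator while keeping its event density bounded. We do this by modifying the construction of Whitney (1935).

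Section 2 describes the setting and the estimator. Section 3 states the rates, and Section 4 specifies the tuning and the order of evaluation. Section 5 discusses what remains open. The proofs are in Section 6.

## 2. Multilevel survival function estimator

### 2.1. The generator and the cost of computation

Let $\eta$ be uniform on $[0,1]^q$ and let $\mathcal X=[0,1]^d$. The case $d=0$ stands for a single covariate value. For a fixed generator $G=(G_1,G_2)$ with $G_1\ge0$, put
$$Y^x=G_1(\eta,x),\qquad \Delta^x=1\{G_2(\eta,x)\ge1/2\},$$
$$R^x(t)=P(Y^x\ge t),\qquad H^x_j(t)=P(Y^x\le t,\ \Delta^x=j),\quad j=0,1 .$$
We scale time so that the horizon is $1$.

For $\beta\ge1$, let $|f|_\beta$ be the largest of the supremum norms of the partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of order $\lceil\beta\rceil-1$. Thus $|f|_1$ is the Lipschitz constant. Fix $K,M>0$ and $0<\nu\le1/2$.

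**Assumption 1.** $|G_1|_\beta\le K$ and $|G_2|_\beta\le K$ on $[0,1]^{q+d}$.

**Assumption 2.** $R^x(1+\nu)\ge\nu$ for every $x$.

**Assumption 3.** For every $x$, (a) $H_1^x$ has a density bounded by $M$, and (b) $P(|G_2(\eta,x)-1/2|\le u)\le Mu$ for all $u>0$.

The networks of Zhou et al. satisfy Assumption 1 with $\beta=1$, and Assumption 2 is a slightly stronger form of their at-risk condition. Assumption 3 is additional. Part (a) holds when the generated hazard is bounded, and part (b) says that the rounding is seldom a close call. The censoring times may have atoms. The function to be computed is
$$S^x(t)=\exp\{-\Lambda^x(t)\},\qquad \Lambda^x(t)=\int_{[0,t]}\frac{dH_1^x}{R^x},\qquad 0\le t\le1 .$$

A *call* evaluates $G$ at one point $(\eta,x)$. An algorithm may use random numbers, and may choose each point and the time to stop in the light of earlier answers. Only calls are counted. For $\mathcal T=[0,1]$ (whole curves) or $\mathcal T=\{1\}$ (a fixed horizon), define
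$$e_m(\mathcal T)=\inf\ \sup_G\ \mathbb E\sup_{x\in\mathcal X,\ t\in\mathcal T}|\widehat S^x(t)-S^x(t)| .$$
The supremum is over generators satisfying Assumptions 1–3. The infimum is over algorithms that make at most $m$ calls in expectation on each such generator. Let $p$ be the dimension of $\mathcal X\times\mathcal T$, so that $p=d+1$ for whole curves and $p=d$ for a fixed horizon.

### 2.2. Records and multilevel corrections

In an array $v=(y_i,g_i)_{i\le k}$, call $i$ an *uncensored record* if $g_i\ge1/2$ and $y_j<y_i$ for all $j<i$. Set $f_t(v)=1$ if $k$ is the only uncensored record and $y_k\le t$, and set $f_t(v)=0$ otherwise. Let $\omega_k$ be a tuple of $k$ independent noise vectors, and let $G(\omega_k,x)$ be the array of their outputs. The next identity is a marked version of the Poisson structure of record values (Shorrock, 1972).

**Lemma 2.1.** *Under Assumptions 2 and 3(a), $1-S^x(t)=\sum_{k\ge1}\mathbb E f_t(G(\omega_k,x))$ for $t\le1$.*

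The estimator is built in two steps.

* **Step 1.** Choose a dyadic $h_0$ and put $h_l=2^{-l}h_0$. Let $G^0$ be the piecewise polynomial interpolant of $G$, of degree $\lceil\beta\rceil-1$ in each variable, on the cubes of side $h_0$ in $[0,1]^{q+d}$. For $l\ge1$, let $G^l(\eta,\cdot)$ be the corresponding interpolant in $x$ alone, on cubes of side $h_l$. When $d=0$ this means $G^l=G$. Taylor's theorem gives $\|G^l-G\|_\infty\le\delta_l:=C_1h_l^\beta$ for a constant $C_1$.

* **Step 2.** Draw independent tuples $\omega_{k,j}$ distributed as $\omega_k$. Write $D_l(\omega)=f_t(G^l(\omega,x))-f_t(G^{l-1}(\omega,x))$. For integers $k_*$ and $n_1\ge\dots\ge n_L$, set
$$1-\widehat S^x(t)=\sum_{k\le k_*}\Big\{\mathbb E f_t(G^0(\omega_k,x))+\sum_{l=1}^L\frac1{n_l}\sum_{j\le n_l}D_l(\omega_{k,j})\Big\}.\tag{2.1}$$

Once $G^0$ is known, the expectation in (2.1) needs no further calls. Section 4 explains how to skip corrections that are certain to vanish.

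## 3. Optimal rates

For a dimension $D$, define
$$\varepsilon_m(p,D)=\begin{cases}m^{-1/2-\beta/D},&p=0,\\[2pt] (\log m/m)^{1/2}\,m^{-(\beta+1-p)/(2D)},&1\le p\le\beta+1,\\[2pt] (\log m/m)^{\beta/(\beta+p-1)},&p>\beta+1 .\end{cases}$$
All statements concern large $m$. The constants $c,C$ and those in $\asymp$ may depend on $\beta,d,q,K,M,\nu$.

**Theorem 3.1.** *Let $d\ge0$, $q\ge3$ and $1\le\beta<q$. There is $C_0=C_0(\beta,d,q)$ such that the following holds whenever $K,M,1/\nu\ge C_0$, for both choices of $\mathcal T$. If $p\ne\beta+1$, then*
$$e_m(\mathcal T)\asymp\varepsilon_m(p,d+q).$$
*If $p=\beta+1$, then $c\,\varepsilon_m(p,d+q)\le e_m(\mathcal T)\le C\varepsilon_m(p,d+q)\log m$.*

The upper bounds hold for all $K,M,\nu$. The lower bounds remain true if a call also returns derivatives of $G$. For Lipschitz generators the rates are as follows.

| | whole curves | fixed horizon |
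|---|---|---|
| $d=0$ | $m^{-1/2-1/(2q)}\sqrt{\log m}$ | $m^{-1/2-1/q}$ |
| $d=1$ | $m^{-1/2}$, up to logarithms | $m^{-1/2-1/(2q+2)}\sqrt{\log m}$ |
| $d=2$ | $(\log m/m)^{1/3}$ | $m^{-1/2}$, up to logarithms |
| $d\ge3$ | $(\log m/m)^{1/(d+1)}$ | $(\log m/m)^{1/d}$ |

The first row is the setting of Lemma 3.1 of Zhou et al. There the gain over independent sampling fades as $q$ grows. With several covariates the gain persists, and it needs no smoothness in the noise.

**Theorem 3.2.** *Let $\beta\ge1$ and $p>\beta+1$, and let $\eta$ have any distribution. Suppose that Assumptions 2 and 3 hold and that $|G_j(\eta,\cdot)|_\beta\le K$ for every $\eta$ and $j=1,2$. Then an algorithm with at most $m$ expected calls has expected uniform error at most $C(\log m/m)^{\beta/(\beta+p-1)}$, where $C$ depends only on $\beta,d,K,M,\nu$.*

In particular, Theorem 3.2 covers Gaussian noise of any dimension. The last theorem separates the roles of censoring, randomization, adaptivity and the margin condition.

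**Theorem 3.3.** *Assume the conditions of Theorem 3.1.*

*(a) If $d<\beta+1$ and only uncensored generators ($G_2\equiv1$) are allowed, the optimal error at a fixed horizon is of order $\varepsilon_m(d,d+q-1)$.*

*(b) The optimal error of deterministic algorithms is of order $m^{-\beta/(d+q)}$ for both choices of $\mathcal T$.*

*(c) Let $d\ge1$. An algorithm that chooses all its points, possibly at random, before seeing any answer has worst-case error at least $c\,\varepsilon_m(d+1,d+q)$ at a fixed horizon.*

*(d) If Assumption 3(b) is dropped, the optimal error is at least $cm^{-1/2}$, even for $d=0$ and a fixed horizon.*

Part (a) identifies the price of censoring. Without censoring, only the generator near the level set $\{G_1=1\}$ matters. With censoring, the order of events and censorings matters at all earlier times, and $d+q-1$ becomes $d+q$. Part (d) shows that the power of $m$ in the lemma of Zhou et al. cannot be improved under smoothness and an at-risk condition alone.

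## 4. Implementation

Let $\varepsilon=\varepsilon_m(p,d+q)$, multiplied by $\log m$ if $p=\beta+1$. Put $\kappa=p-1$ if $p\ge1$, and $\kappa=-\beta$ if $p=0$. We compute (2.1) on an $\varepsilon$-net $\Theta$ of $\mathcal X\times\mathcal T$ with $O(\varepsilon^{-p})$ points, and extend it by nearest neighbours.

If $\kappa\le\beta$, take $h_0\asymp m^{-1/(d+q)}$. If $\kappa>\beta$, take $h_0$ to be a small constant, do not construct $G^0$, and replace $f_t(G^0(\cdot,x))$ by zero throughout (2.1). Let $L=1$ if $d=0$. Otherwise let $L\ge1$ be the least integer with $h_L^\beta\le\varepsilon$. Finally, set
$$k_*=\lceil\nu^{-1}\log(1/\varepsilon)\rceil,\qquad Z=\sum_{l=1}^Lh_l^{(\beta-\kappa)/2},\qquad n_l=\big\lceil m\,h_l^{(\beta+\kappa)/2}/Z\big\rceil .\tag{4.1}$$

Let $U_t(u)$ be the set of arrays $v$ such that $f_t$ is not constant on $\{v':\|v'-v\|_\infty\le u\}$. Process the levels $l=1,\dots,L$ in order. At level $l$, consider every pair of a tuple $\omega=\omega_{k,j}$ with $j\le n_l$ and a covariate cube $Q$ of side $h_l$, unless the pair has already been discarded.

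(a) Suppose $G^{l-1}(\omega,x)\notin U_t(2\delta_{l-1})$ for all $(x,t)\in\Theta$ with $x\in Q$. Then discard the pair, together with all pairs formed by $\omega$ and a subcube of $Q$.

(b) Otherwise call $G$ at the $k$ noise vectors of $\omega$ and the interpolation nodes of $Q$. This takes $O(k)$ calls and determines $G^l(\omega,\cdot)$ on $Q$.

When $\kappa>\beta$, use (b) for every pair at level $1$.

The test in (a) uses only known values, because the samples are nested. Discarding does not change (2.1). Indeed, each $G^{l'}(\omega,x)$ with $l'\ge l$ is within $2\delta_{l-1}$ of $G^{l-1}(\omega,x)$, so every discarded correction is zero.

## 5. Conclusion

Under Assumptions 1–3, the sampling step of the generative survival estimator can be improved by a power of $m$, and Theorem 3.1 gives the best possible improvement for $q\ge3$ and $1\le\beta<q$. The results concern the survival function of a given generator and say nothing about the error made in training it. They count calls to the generator and do not charge for other arithmetic.

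Several questions remain. We have not closed the logarithmic gap at $p=\beta+1$, and we have not found the optimal dependence on $\nu$. Our flat functions require $q\ge3$ and $\beta<q$, the latter being the threshold in Sard's theorem, and we do not know the optimal rates outside this range. Finally, the lower bounds are for Hölder classes accessed as black boxes. They do not restrict algorithms that read the weights of a network.

## 6. Proofs

### 6.1. Preliminary lemmas

*Proof of Lemma 2.1.* We omit $x$. In an infinite sequence of independent draws, let $N$ count the uncensored records with value at most $t$. Consider $k$ such records with values $y_1<\dots<y_k$. Between the $(j-1)$st and the $j$th there may be any number of draws below $y_j$, and $\sum_{n\ge0}P(Y<y_j)^n=1/R(y_j)$. Since $H_1$ is continuous,
$$\mathbb E\binom Nk=\int_{y_1<\dots<y_k\le t}\ \prod_{j=1}^k\frac{dH_1(y_j)}{R(y_j)}=\frac{\Lambda(t)^k}{k!}.$$
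Hence $N$ is Poisson with mean $\Lambda(t)\le1/\nu$, and $P(N\ge1)=1-S(t)$. Now split the event $\{N\ge1\}$ according to the index of the first uncensored record. ∎

**Lemma 6.1.** *Under Assumptions 2 and 3, for all $x$, $t\le1$ and $0<u\le\nu/2$,*
$$P\Big\{G(\omega_k,x)\in\bigcup_{s\le1}U_s(u)\Big\}\le(1-\nu)^k,\qquad P\{G(\omega_k,x)\in U_t(u)\}\le28Mk^2(1-\nu)^ku .$$

*Proof.* If the array lies in $U_s(u)$, then $f_s=1$ at some array within distance $u$. So all $k$ times are at most $s+u<1+\nu$, which proves the first bound.

The value of $f_t$ is determined by the censoring indicators and by the comparisons of each uncensored time with $t$ and with the other times. Membership in $U_t(u)$ therefore also requires one of the following:

* some $|g_i-1/2|\le u$;
* some uncensored $y_i$ is within $u$ of $t$;
* some uncensored $y_i$ is within $2u$ of another $y_j$.

The probabilities of these events sum to at most $7Mk^2u$. Each involves at most two draws. Independently, the other draws all lie below $1+\nu$ with probability at most $(1-\nu)^{k-2}\le4(1-\nu)^k$. ∎

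The next lemma is a nonlinear version of the hidden-bump argument.

**Lemma 6.2.** *Let $G_\theta=G_*+\sum_{i\in I}\theta_i\Psi_i$ for $\theta\in\{0,1\}^I$, where the $\Psi_i$ have disjoint compact supports. Say that a call reveals bit $i$ if it falls in the support of $\Psi_i$. Split $I$ into $N$ groups of equal size, and each group into blocks of $n$ bits. Suppose that each block has a target $S^x(t)$, with $(x,t)\in\mathcal X\times\mathcal T$, such that*

*(i) the target depends only on the bits in the group of that block;*

*(ii) switching on any bit of the block moves the target by at least $w$, always in the same direction.*

*If an algorithm reveals at most $|I|/8$ bits in expectation for each $\theta$, its worst-case expected error is at least $c\,w\sqrt{n\min\{n,\log 2N\}}$, with $c$ absolute. If the algorithm is deterministic, its worst-case error is at least $wn/4$.*

*Proof.* Let $\theta$ be uniform. With probability at least $1/2$, at most $|I|/4$ bits are revealed. Condition on such a run, including the random numbers used. The output is then fixed, and the unrevealed bits are independent and uniform. At least $N/2$ groups contain a block with $n'\ge n/2$ unrevealed bits. Choose one such block in each of these groups.

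Fix a chosen block, and condition also on the other bits of its group. For $u>0$, let $A\subset\{0,1\}^{n'}$ be the set on which the error at its target is less than $wu/2$. By (ii), every chain in $A$ has at most $\lceil u\rceil$ elements. By Erdős (1945), $|A|$ is therefore at most the sum of the $\lceil u\rceil$ largest binomial coefficients of order $n'$. Writing $T$ for a sum of $n'$ independent signs, we get $P(A)\le P(-\lceil u\rceil\le T<\lceil u\rceil)$. Thus $P(A^c)\ge P(T\ge u)$.

By the Paley–Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>1/11$. Put $s=\max\{1,\min(\lceil n/2\rceil,\lfloor\log_{11}N\rfloor)\}$, and split $T$ into $s$ sums of at least $n/(4s)$ terms each. This gives
$$P(T\ge\sqrt{ns}/4)\ge11^{-s}\ge1/(11N).$$
By (i), the errors in different groups are independent given the run. So one of them is at least $w\sqrt{ns}/8$ with probability at least $1-e^{-1/22}$.

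For a deterministic algorithm, run it on $\theta=0$ and then switch on the unrevealed bits of a chosen block. The output stays the same, while the target moves by at least $wn/2$. ∎

We next construct cutoffs that are compatible with bounded densities. Let $\Sigma(\eta)=\sum_i\eta_i$ and $r=2\lceil\beta\rceil$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For a cube $Q=\prod_iQ^{(i)}$ and $g>0$, put
$$\rho_Q(\eta)=\Big\{\sum_i\operatorname{dist}(\eta_i,Q^{(i)})^r\Big\}^{1/r},\qquad \chi_{Q,g}=\chi(\rho_Q^r/g^r).$$
The derivatives of $\chi_{Q,g}$ of order $k\le\lceil\beta\rceil$ are $O(g^{-k})$. We will use the elementary fact that bounds $Ag^{-k}$ on the derivatives of orders $0\le k\le\lceil\beta\rceil$, with $g\le1$, imply $|f|_\beta\le CAg^{-\beta}$. The constants in Lemmas 6.3 and 6.4 depend only on $\beta$ and $q$.

**Lemma 6.3.** *Let $q\ge3$ and let $Q$ have side $s$. The image of Lebesgue measure on $\{0<\rho_Q\le s\}$ under $(\rho_Q,\Sigma)$ has a density bounded by $Cs^{q-2}$.*

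*Proof.* Split the set according to which coordinates lie outside their intervals $Q^{(i)}$, and on which side. Suppose $k$ coordinates lie outside. If $k<q$, change variables from one of the remaining coordinates to $\Sigma$. The density is then at most $C\rho_Q^{k-1}s^{q-k-1}\le Cs^{q-2}$.

If $k=q$, translate the adjacent vertex to the origin and use polar coordinates for the $\ell_r$ norm. On the smooth compact hypersurface $\sum_iz_i^r=1$, the only critical points of $\Sigma$ are the two points on the diagonal. They are nondegenerate extrema, because the Hessian of $\sum_iz_i^r$ is positive definite there. The hypersurface has dimension $q-1\ge2$. Hence, by the Morse lemma, the image under $\Sigma$ of any smooth measure on it has a bounded density. By scaling, the joint density is at most $C\rho_Q^{q-2}$. ∎

**Lemma 6.4.** *Let $q\ge3$, $1\le\beta<q$, $b=2^q$ and $J\ge1$. There are disjoint closed cubes $Q_0,\dots,Q_{b^J-1}\subset(0,1)^q$, with a common side in $[2^{-J-1},2^{-J}]$, and functions $W_J,V_J$ on $\mathbb R^q$ with the following properties.*

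*(i) $|W_J|_\beta+|V_J|_\beta\le C$ and $0\le V_J\le1$. Also $W_J\ge-1$ on $[0,1]^q$, and $W_J=\Sigma/q$ outside it.*

*(ii) On $Q_i$ we have $V_J=ib^{-J}$, and $W_J$ is the increasing affine function of $\Sigma$ that maps $Q_i$ onto $[ib^{-J},(i+1)b^{-J}]$.*

*(iii) For uniform $\eta$, the variable $W_J(\eta)$ has a density bounded by $C$.*

*Proof.* Start with the unit cube, of side $s_0=1$, and attach to it the interval $[0,1]$. At stage $j$, halve each cube $P$ of the previous stage in every coordinate. Shrink the $b$ pieces about their centres to side $s_j=(1-\gamma_j)s_{j-1}/2$, where $\gamma_j=(j+1)^{-2}$. Since $\prod_j(1-\gamma_j)=1/2$, we have $2^{-j-1}\le s_j\le2^{-j}$.

Divide the interval $I_P$ attached to $P$ equally among its children $Q$, and call the parts $I_Q$. Let $A_Q$ be the increasing affine function of $\Sigma$ mapping $Q$ onto $I_Q$. Its slope is $b^{-j}/(qs_j)\asymp s_j^{q-1}$. Put $g_j=\gamma_js_{j-1}/8$ and define
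$$W_J=\frac\Sigma q+\sum_{j\le J}\sum_Q\chi_{Q,g_j}(A_Q-A_P),\qquad V_J=\sum_{j\le J}\sum_Q\chi_{Q,g_j}(\min I_Q-\min I_P).$$
Here $Q$ runs over the cubes of stage $j$, and $P$ is the parent of $Q$. The $Q_i$ are the cubes of stage $J$, ordered by their intervals.

The cutoffs of one stage have disjoint supports inside the parent cubes. The sums therefore telescope on each $Q_i$, which gives (ii). On the part of $P$ outside its children, $W_J$ equals $(1-\chi_{Q,g_j})A_P+\chi_{Q,g_j}A_Q$ in the shell $\{0<\rho_Q\le g_j\}$ of a child $Q$, and equals $A_P$ elsewhere. These values lie in the concentric threefold enlargement of $I_P$, so $W_J\ge-1$. In the same way, $V_J$ is a convex combination of left endpoints. Stage $j$ contributes at most $Cb^{-j}g_j^{-\beta}\le C2^{-(q-\beta)j}j^{2\beta}$ to each seminorm. This is summable, which proves (i).

For (iii), let $B$ be an interval. On a shell with $\rho_Q$ held fixed, $W_J$ is affine in $\Sigma$ with slope at least $cs_j^{q-1}$. By Lemma 6.3, the part of the shell where $W_J\in B$ has volume at most
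$$Cg_js_j^{q-2}|B|/s_j^{q-1}\le C\gamma_j|B| .$$
The rest of $P$ outside its children is covered by $3q$ slabs of thickness at most $\gamma_js_{j-1}$. Integrating along a coordinate parallel to each slab gives the same bound there. The enlarged intervals of one stage have bounded overlap, so stage $j$ contributes at most $C\gamma_j$ to the density, and $\sum_j\gamma_j<\infty$. Finally, the cubes $Q_i$ contribute bounded densities on nonoverlapping intervals. ∎

The last lemma shows that delaying events past censorings lowers the survival probability at the horizon.

**Lemma 6.5.** *Suppose that two laws of $(Y,\Delta)$ satisfy Assumptions 2 and 3(a), and have the same $H_0$ and the same $P(Y>1)$. If their at-risk functions satisfy $R'\ge R$ on $[0,1]$, then their survival functions satisfy*
$$S(1)-S'(1)\ge\nu\int_{[0,1]}(R'-R)\,dH_0 .$$

*Proof.* Let $H_0^c$ be the continuous part of $H_0$. The product integral formula for the law of $Y$ gives
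$$\log S(1)=\log P(Y>1)+\int_{[0,1]}\frac{dH_0^c}{R}-\sum_{t\le1}\log\Big(1-\frac{H_0\{t\}}{R(t)}\Big).$$
For $R\le1$, the derivative of $1/R$ is at most $-1$. For $a<R\le1$, the derivative of $-\log(1-a/R)$ is at most $-a$. Hence $\log S(1)-\log S'(1)\ge\int(R'-R)\,dH_0$. The claim follows because $S'(1)\ge P(Y>1)\ge\nu$. ∎

### 6.2. Proof of the upper bounds in Theorems 3.1 and 3.2

We show that the algorithm of Section 4 has expected error $O(\varepsilon)$ and expected cost $O(m)$. Replacing $m$ by a constant multiple then gives the theorems. All radii used below are at most $\nu/2$ because $h_0$ is small.

*The parameters.* Put $\ell=\log(2|\Theta|)$. It is $O(\log m)$ if $p\ge1$ and constant if $p=0$. According as $\kappa<\beta$, $\kappa=\beta$ or $\kappa>\beta$, the sum $Z$ is at most a constant times $h_0^{(\beta-\kappa)/2}$, $\log m$ or $\varepsilon^{(\beta-\kappa)/(2\beta)}$. In each case
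$$\ell Z^2/m\le C\varepsilon^2 .\tag{6.1}$$

We also have $h_0^\beta\ge\varepsilon$ for large $m$. This is clear when $h_0$ is constant, and otherwise follows from $\beta+\kappa<d+q$. Therefore $h_L^\beta\ge2^{-\beta}\varepsilon$, and (6.1) gives
$$m\,h_L^{(\beta+\kappa)/2}/Z\ \ge\ m\,h_L^\beta/Z^2\ \ge\ c\,\ell/\varepsilon .\tag{6.2}$$
In particular, rounding in (4.1) changes each $n_l$ by at most a factor of two. It follows that
$$\sum_ln_lh_l^{-\kappa}\le2m,\qquad \sum_lh_l^\beta/n_l\le Z^2/m .\tag{6.3}$$

*Bias.* The expectation of (2.1) is $\sum_{k\le k_*}\mathbb Ef_t(G^L(\omega_k,x))$. If $d\ge1$, Lemma 6.1 shows that replacing $G^L$ by $G$ changes it by at most $C\delta_L\le C\varepsilon$. If $d=0$, then $G^L=G$. The terms of Lemma 2.1 with $k>k_*$ sum to at most $\sum_{k>k_*}(1-\nu)^k\le\varepsilon/\nu$.

Changing $t$ amounts to shifting all times in the array, and changing $x$ moves the array by $O(|x-x'|)$. So Lemmas 2.1 and 6.1 show that $S^x(t)$ is Lipschitz in $(x,t)$. The use of the net thus adds $O(\varepsilon)$.

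*Fluctuation.* Fix $(x,t)\in\Theta$. If $D_l(\omega)\ne0$, then $G(\omega,x)\in U_t(\delta_{l-1})$. Hence $\sum_k\mathbb ED_l(\omega_k)^2\le Ch_l^\beta$. When $\kappa>\beta$ and $l=1$, the same bound holds because the sum is at most $\sum_k(1-\nu)^k$ and $h_1$ is constant.

The random part of (2.1) is the sum of the independent variables
$$X_{k,j}=\sum_{l:\,n_l\ge j}D_l(\omega_{k,j})/n_l .$$
Either $L=1$, or $\beta+\kappa>0$ and $1/n_l$ grows geometrically. Since $D_l\in\{0,\pm1\}$, each $|X_{k,j}|$ is at most a constant times the modulus of its last nonzero term. Therefore
$$|X_{k,j}|\le C/n_L,\qquad \sum_{k,j}\mathbb EX_{k,j}^2\le C\sum_lh_l^\beta/n_l\le CZ^2/m .$$
Bernstein's inequality and its maximal form (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10) bound the expected maximal fluctuation over $\Theta$ by $C\{Z\sqrt{\ell/m}+\ell/n_L\}$. This is $O(\varepsilon)$ by (6.1) and (6.2).

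*Cost.* Constructing $G^0$ takes $O(h_0^{-d-q})=O(m)$ calls. Suppose that $(\omega,Q)$ is not discarded by the test at level $l$, and let $x_Q$ be the centre of $Q$. Then $G(\omega,x_Q)\in U_t(u)$ for some $t\in\mathcal T$, where $u=3\delta_{l-1}+C\operatorname{diam}Q$. Here $u\le Ch_l$ if $d\ge1$, and $u\le Ch_l^\beta$ if $d=0$.

By Lemma 6.1, the expected number of calls for one $j$ and one $Q$, summed over $k$, is $O(1)$ for whole curves and $O(u)$ for a fixed horizon. There are $h_l^{-d}$ cubes. In every case level $l$ therefore costs $O(n_lh_l^{-\kappa})$, and the total is $O(m)$ by (6.3). When $\kappa>\beta$, level $1$ costs $O(n_1k_*^2)$. This is $o(m)$, because $Z$ then grows like a power of $m$.

For $\kappa>\beta$ we used neither the law of $\eta$ nor smoothness in $\eta$. This proves Theorem 3.2 as well. ∎

### 6.3. Proof of the lower bounds in Theorem 3.1

*The perturbations.* Let $h=2^{-J}$ be small, and let $\delta$ be the largest power of $1/b$ not exceeding $h^\beta/8$. For an integer $a\ge1$, *layer* $a$ consists of the cubes $Q_i$ of Lemma 6.4 with $W_J(Q_i)\subset[(a-1)\delta,a\delta]$. Each of the $1/\delta$ layers contains
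$$n_*=\delta b^J\asymp h^{\beta-q}$$
cubes, and $n_*$ is a power of two.

Let $Q_i'$ be the cube concentric with $Q_i$ and of half its side $s_J$. Put $\psi_i=\chi_{Q_i',\,s_J/8}$. Partition $\mathcal X$ into cells $z$ of side $h$. Let $\phi_z$ be a rescaled smooth bump with values in $[0,1]$, supported inside $z$ and equal to one on its *core*, the concentric cube of side $h/2$. When $d=0$ there is one cell, $\phi_z=1$, and we read $x_1$ as $0$. Define
$$W_\theta(\eta,x)=W_J(\eta)+\delta\sum_{z,i}\theta_{z,i}\,\phi_z(x)\psi_i(\eta),\qquad \theta_{z,i}\in\{0,1\}.$$
This function has three properties, with constants depending only on $\beta,d,q$.

(P1) $|W_\theta|_\beta\le C$. Indeed, the bumps have disjoint supports and derivatives of order $k$ bounded by $C\delta h^{-k}$.

(P2) For every $\theta$ and $x$, the density of $W_\theta(\eta,x)$ is at most $C$. To see this, let $x\in z$, put $\lambda=\delta\phi_z(x)$, and let $B$ be an interval. Where the perturbation equals $0$ or $\lambda$, apply Lemma 6.4(iii) to $B$ and $B-\lambda$. On the shells of the cubes $Q_i'$ with $\theta_{z,i}=1$, fix the value of $\rho_{Q_i'}$. The condition $W_\theta\in B$ then says that $W_J$ lies in one translate of $B$, the same for all $i$. The intervals $W_J(Q_i)$ do not overlap, so the admissible values of $\Sigma$, summed over $i$, have total length at most $C|B|/s_J^{q-1}$. By Lemma 6.3 the volume is at most $Cs_J\cdot s_J^{q-2}|B|/s_J^{q-1}=C|B|$.

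(P3) Let $x$ be in the core of $z$. The volume of $\{\eta:W_\theta(\eta,x)>a\delta\}$ depends only on the bits $\theta_{z,i}$ of layer $a$. Switching on one of these bits moves all of $Q_i'$ from below the level $a\delta$ to above it, and moves no point down. The volume of $Q_i'$ is at least $4^{-q}h^q$.

*An uncensored family.* Let $p\ge1$. For $\alpha\in[0,1/2]$, put
$$G_1=1+\tfrac14\big(W_\theta-\alpha-x_1/4\big),\qquad G_2\equiv1 .\tag{6.4}$$
Then $G_1>0$. On the cubes where $W_J\ge7/8$, whose total volume is at least $2^{-q-3}$, we have $G_1\ge1+1/32$. With (P1) and (P2), this gives Assumptions 1–3 when $C_0$ is large. Moreover
$$S^x(t)=P\{W_\theta(\eta,x)>\alpha+x_1/4+4(t-1)\}.$$

Call $(z,a)$ *visible* if the level on the right equals $a\delta$ for some $x$ in the core of $z$ and some $t\in\mathcal T$. Take $\alpha=1/2$. For whole curves, every layer with $a\delta\le1/2$ is visible in every cell. For a fixed horizon, the level sweeps an interval of length $h/8$ in each cell. In both cases the number of visible pairs is
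$$N\asymp h^{-(p-1+\beta)} .$$

Set all bits of invisible pairs to zero. Let $n\le n_*$ be a power of two. Split the cubes of each visible pair into $n$ equal parts, and give all cubes in a part one common bit. Each visible pair is now a group consisting of a single block. By (P3), Lemma 6.2 applies with $w\asymp h^qn_*/n\asymp\delta/n$. If $Nn\ge8m$, the error is therefore at least
$$c\,h^\beta\min\{1,\sqrt{\log(2N)/n}\}.\tag{6.5}$$

If $p\ge\beta+1$, take $n\asymp\log m$ and $h\asymp(\log m/m)^{1/(p-1+\beta)}$, with constants such that $Nn\ge8m$. The condition $n\le n_*$ holds for large $m$ because $\beta<q$. Then (6.5) is of order $(\log m/m)^{\beta/(\beta+p-1)}$.

If $p<\beta+1$, take $n=n_*$ and $h\asymp m^{-1/(p-1+q)}$. Then (6.5) is of order $h^{(\beta+q)/2}\sqrt{\log m}$.

In both cases, uncensored generators already force an error of at least
$$c\,\varepsilon_m(p,\ p-1+q).\tag{6.6}$$
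This proves the lower bound for whole curves, where $p-1=d$. It also proves it for a fixed horizon with $d\ge\beta+1$, where the rate does not depend on its second argument.

*A censored family.* It remains to treat a fixed horizon with $d<\beta+1$. The construction below works for every $d$. Let $\sigma=b^{-J'}$ equal $\delta$ if $d=0$, and let it be the largest power of $1/b$ not exceeding $h/8$ if $d\ge1$. Then $\sigma/\delta$ is an integer. Write $\zeta=4\eta$. Let $\xi=\xi(\zeta_1)\in[0,1]$ be smooth, with $\xi=0$ for $\zeta_1\le2$ and $\xi=1$ for $\zeta_1\ge3$. Define
$$F=(1-\xi)\{W_\theta(\zeta,x)+x_1/4\}+\xi\,V_{J'}(\zeta_1-3,\dots,\zeta_q-3),$$
$$G_1=(F+2)/4,\qquad G_2=1-\eta_1 .$$

The horizon corresponds to $F=2$. Events occur exactly when $\zeta_1\le2$. On that set $F=W_\theta+x_1/4$, which has a bounded density by (P2) and Lemma 6.4(i). On $\{\zeta_1\le2,\ \Sigma(\zeta)\ge3q\}$, which has positive volume, we have $G_1\ge5/4$. Thus Assumptions 1–3 hold when $C_0$ is large.

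The censoring subdistribution $H_0^x$ does not depend on $\theta$. By Lemma 6.4(ii), it has an atom of mass at least $8^{-q}\sigma$ at each of the levels $F=i\sigma$, $0\le i<1/\sigma$. On the supports of the bumps, $F\le1+\delta+1/4<2$. Switching on a bit therefore leaves $P(Y^x>1)$ unchanged and does not decrease $R^x$.

Use only the layers with $a\delta\le1/2$, and set the other bits to zero. A group consists of all the bits of one cell $z$. A block consists of its layers in one residue class of $a$ modulo $\sigma/\delta$. Thus
$$N=h^{-d},\qquad n=n_*/(2\sigma),\qquad |I|=h^{-d-q}/2 .$$

For each block, choose $x$ in the core of $z$ such that $a\delta+x_1/4\in\sigma\mathbb Z$ for every layer $a$ of the block. For $d\ge1$ this is possible because $x_1/4$ sweeps an interval of length $h/8\ge\sigma$. For $d=0$ it is automatic. These levels are at most $3/4$, so each carries a censoring atom.

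By (P3), switching on a bit of the block moves event mass at least $ch^q$ across one such atom. By Lemma 6.5, $S^x(1)$ decreases by at least $w=ch^q\sigma$. This target depends only on the bits of $z$. Take $h\asymp m^{-1/(d+q)}$ with $|I|\ge8m$. Lemma 6.2 gives an error of at least
$$c\,h^q\sigma\sqrt{(n_*/\sigma)\log(2h^{-d})}\ \asymp\ \sqrt{h^{q+\beta}\,\sigma\,\log(2h^{-d})}.$$
For $d=0$ this is of order $m^{-1/2-\beta/q}$. For $d\ge1$ it is of order $(\log m/m)^{1/2}h^{(\beta+1-d)/2}$. These are the required rates.

Near any point, each family depends on at most one bit. The proof is therefore unchanged if calls return derivatives. ∎

### 6.4. Proof of Theorem 3.3

(a) If $G_2\equiv1$, only $k=1$ occurs in Lemma 2.1, and the integrand is $1\{G_1\le1\}$. Subdivide $[0,1]^{d+q}$ dyadically, calling $G$ at the centre of each cube. Stop at a cube when the Lipschitz bound determines the sign of $G_1-1$ on it. Undetermined cubes of side $h$ lie in $\{|G_1-1|\le Ch\}$, which has volume $O(h)$ by Assumption 3(a). Reaching side $h_0$, and interpolating on the cubes still undetermined, therefore takes $O(h_0^{1-d-q})$ calls.

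On determined cubes, use the known indicator at every level of (2.1), so that the corrections vanish there. Section 6.2 now applies with $h_0\asymp m^{-1/(d+q-1)}$, because $\beta+\kappa<d+q-1$. This gives the upper bound.

For $d\ge1$ the lower bound is (6.6). For $d=0$, take
$$G_1=\tfrac12+\eta_1+h^\beta\sum_i\theta_i\phi_i(\eta_2,\dots,\eta_q),$$
where the $\phi_i$ are bumps on the $n=h^{1-q}$ cells of side $h$, and $8m\le n\le Cm$. Each bit raises $S(1)$ by $w\asymp h^\beta/n$. Lemma 6.2 with one block gives $cm^{-1/2-\beta/(q-1)}$.

(b) Take $h_0\asymp m^{-1/(d+q)}$ and output $1-\sum_k\mathbb Ef_t(G^0(\omega_k,x))$. By Lemmas 2.1 and 6.1, the error is $O(h_0^\beta)$. For the lower bound, use the censored family of Section 6.3, for which $wn\asymp h^\beta\asymp m^{-\beta/(d+q)}$, and the deterministic part of Lemma 6.2.

(c) Use (6.4) at a fixed horizon. If $\alpha$ is uniform on $[0,1/2]$, any given pair $(z,a)$ is visible with probability at most $h/4$. The points called do not depend on $G$. So for some fixed $\alpha$, the expected number of calls that reveal a bit is at most $mh/4$.

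The number of visible pairs is at least $h^{1-d}/(8\delta)$. Lemma 6.2 therefore gives (6.5) as soon as $h^{-d}n/\delta\ge16m$. Up to a constant, this is the condition used for whole curves, and again $\log(2N)\asymp\log(1/h)$. The same choices of $h$ and $n$ give $c\,\varepsilon_m(d+1,d+q)$.

(d) Take $G_1=2\eta_1$ and $G_2=\frac12-h^\beta\sum_i\theta_i\phi_i(\eta)$, with bumps on the $n=h^{-q}/2$ cells of side $h$ in $\{\eta_1\le1/2\}$, and $8m\le n\le Cm$. Assumptions 1, 2 and 3(a) hold. Switching on a bit censors a set of volume at least $(h/2)^q$ and leaves $R$ unchanged, so $\Lambda(1)$ falls by at least that amount. Since $S(1)\ge1/2$, Lemma 6.2 applies with one block and $w\asymp1/n$. It gives $cm^{-1/2}$. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astr. Fiz. Khim.* 4, 3–18.

Bernard, L., A. Cohen, A. Guyader and F. Malrieu (2022). Recursive estimation of a failure probability for a Lipschitz function. *SMAI J. Comput. Math.* 8, 75–97.

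Bitouzé, D., B. Laurent and P. Massart (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 735–763.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 4, 831–853.

Elfverson, D., F. Hellman and A. Målqvist (2016). A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA J. Uncertain. Quantif.* 4, 312–330.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Giles, M. B., T. Nagapetyan and K. Ritter (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3, 267–295.

He, Z. and A. B. Owen (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. Ser. B* 78, 917–931.

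Heinrich, S. and E. Sindambiwe (1999). Monte Carlo complexity of parametric integration. *J. Complexity* 15, 317–341.

Kaplan, E. L. and P. Meier (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

Kim, S., R. Wang and W. Lu (2025). Self-consistent equation-guided neural networks for censored time-to-event data. arXiv:2503.09097.

Pathak, R., T. Koley, S. Basak, D. Bandyopadhyay and T. Chakraborty (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

Shorrock, R. W. (1972). On record values and record times. *J. Appl. Probab.* 9, 316–326.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514–517.

Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao and J. Huang (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.
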